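\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xn}{\overline{X}_n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}

\title{A short proof of the limit theorem for the\\ mean residual life test of exponentiality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short derivation of the limiting null distribution of the Baringhaus--Henze statistics for testing exponentiality. Each statistic is written exactly as a fixed function of the sample mean and two centred sums of independent terms. One application of the central limit theorem and one of the continuous mapping theorem then give the limit. There is no remainder term, no Taylor expansion and no distinction of cases, and every tuning parameter $a>-1$ is covered. The same identity yields consistency and asymptotic normality under fixed alternatives, where it corrects the limiting variance given by \citet{E22}.
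\end{abstract}

\section{Introduction}\label{sec:intro}
This note simplifies the proof of the basic limit theorem for the tests of exponentiality of \citet{BH08}. Suppose that $X,X_1,X_2,\ldots$ are independent and identically distributed (iid.) and positive. The hypothesis to be tested is
\[
H_0:\ \PP(X>y)=e^{-\lambda y},\ y\ge0,\quad\text{for some }\lambda>0.
\]
A survey of procedures for this problem is given by \citet{HM05}. According to \citet{S70}, $H_0$ holds exactly when the mean residual life $\E[X-y\mid X>y]$ equals $\E[X]$ for all $y>0$. With $\Xn=n^{-1}\sum_{j=1}^nX_j$ and $Y_j=X_j/\Xn$, this suggests rejecting $H_0$ for large values of
\begin{equation}\label{eq:T}
T_{n,a}=n\int_0^\infty\bigg(\frac1n\sum_{j=1}^n(Y_j-t-1)\one\{Y_j>t\}\bigg)^2e^{-at}\dd t .
\end{equation}
In an equivalent form, this statistic was introduced by \citet{BH00} for $a=1$ and by \citet{BH08} for $a>-1$, together with its limiting null distribution.

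The form \eqref{eq:T} is due to \citet{E22}, whose Theorem~2.1 comes with the shortest proof of the limit theorem known to us. That proof treats $a\ge0$ in two stages. For $a=0$, the underlying process is approximated by a sum of iid.\ terms, and a second central limit theorem shows that the error is negligible. For $a>0$, the statistic is also compared with a second statistic whose weight is not random. This comparison uses a Taylor expansion at a random intermediate point, an integral estimate and the result for $a=0$. The first stage is then repeated for the second statistic. Approximation followed by a remainder estimate is also the usual route for related tests, see \citet{BEK26} for a recent example.

We show that neither approximation is needed. The starting point is that, for a standard exponential $X$ and $y\ge0$,
\begin{equation}\label{eq:orth}
\E\big[(X-y-m)\one\{X>y\}-(X-m)e^{-y}\big]=0\quad\text{for every }m\in\R,
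\end{equation}
and not only for the true mean $m=1$. The expression in brackets is affine in $m$, so both of its coefficients are centred. Moreover, its second term sums to zero over the sample when $m=\Xn$. Thus $T_{n,a}$ is a function of $\Xn$ and two centred sums, and this function does not depend on $n$.

\begin{remark}
The argument has the following sources.
\begin{enumerate}
\item The Hilbert space setting, the substitution $y=t\Xn$ and the form of the kernel $K_0$ below are taken from \citet{E22}. In the notation of Section~\ref{sec:null}, his approximating process is $A_n-B_n$ and his error term is $(1-\Xn)B_n$, so the algebra behind our identity is implicit in his proof. The simplification comes from keeping $A_n$, $B_n$ and $\Xn$ as separate arguments of one map, which also absorbs the random weight.
\item Property \eqref{eq:orth} is an exact form of orthogonality to a nuisance parameter. This idea goes back to \citet{N59}; see \citet{PLS26} for a recent use in specification testing.
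\item The kernel $e^{-\max(s,t)}$ that appears in the proof belongs to a time-changed Brownian motion. Its role in the estimation of the mean residual life is well known, see \citet{HW17}.
\end{enumerate}
\end{remark}

Section~\ref{sec:null} contains the complete proof of the limit theorem. Section~\ref{sec:alt} applies the same identity to fixed alternatives, and Section~\ref{sec:conc} concludes. For completeness, the Appendix recalls the proof of the central limit theorem that we use.

\section{The limit law under the null hypothesis}\label{sec:null}
Since $T_{n,a}$ does not change when the data are rescaled, we take $X$ to be standard exponential. For $c\in\R$ and a measurable function $f$ on $[0,\infty)$ put
\[
\|f\|_c^2=\int_0^\infty f^2(y)e^{-cy}\dd y\in[0,\infty].
\]
Let $\HH_c$ be the separable Hilbert space of all $f$ with $\|f\|_c<\infty$, and let $\langle\cdot,\cdot\rangle_c$ be its scalar product. Clearly $\|f\|_c\le\|f\|_b$ if $c\ge b$. We write $x_+=\max(x,0)$, and $\cd$ and $\cp$ stand for convergence in distribution and in probability. Two textbook facts are needed, both of which are also used by \citet{E22}.
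\begin{description}
\item[(CLT)] If $V_1,V_2,\ldots$ are iid.\ centred elements of a separable Hilbert space and $\E\|V_1\|^2<\infty$, then $n^{-1/2}\sum_{j=1}^nV_j$ converges in distribution to a centred Gaussian element with the covariance of $V_1$. See the Appendix.
\item[(CM)] Let $U_n\cd U$ and $m_n\cp m$ in separable metric spaces, where $m$ is constant. If a Borel map $\Psi$ into a metric space is continuous at $(u,m)$ for every $u$, then $\Psi(U_n,m_n)\cd\Psi(U,m)$. See Theorems~2.7 and~3.9 in \citet{B99}.
\end{description}

For $y\ge0$ let
\[
A_n(y)=\frac1{\sqrt n}\sum_{j=1}^n\big((X_j-y)_+-X_je^{-y}\big),\qquad
B_n(y)=\frac1{\sqrt n}\sum_{j=1}^n\big(\one\{X_j>y\}-e^{-y}\big).
\]
For every real $m$ we then have
\begin{equation}\label{eq:AB}
A_n(y)-mB_n(y)=\frac1{\sqrt n}\sum_{j=1}^n(X_j-y-m)\one\{X_j>y\}-\sqrt n\,(\Xn-m)e^{-y}.
\end{equation}
The last term vanishes for $m=\Xn$. Substituting $y=t\Xn$ in \eqref{eq:T} therefore gives the exact identity
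\begin{equation}\label{eq:key}
T_{n,a}=\Psi(A_n,B_n,\Xn),\qquad\text{where}\quad\Psi(f,g,m)=m^{-3}\|f-mg\|_{a/m}^2 .
\end{equation}

\begin{theorem}\label{thm:null}
Let $a>-1$. Under $H_0$ we have $T_{n,a}\cd\|Z\|_a^2$ as $n\to\infty$, where $Z$ is a centred Gaussian element of $\HH_a$ with covariance kernel
\[
K_0(s,t)=e^{-\max(s,t)}-e^{-(s+t)},\quad s,t>0.
\]
\end{theorem}

\begin{proof}
Fix $b\in(-1,a)$. Since $\E[(X-y)_+]=\PP(X>y)=e^{-y}$ and $\E[X]=1$, the pair $(A_1,B_1)$ is centred. Furthermore,
\[
\E[A_1^2(y)+B_1^2(y)]\le\E[(X-y)_+^2]+e^{-2y}\,\E[X^2]+\PP(X>y)\le5e^{-y},
\]
which is integrable against $e^{-by}$. By (CLT), $(A_n,B_n)\cd(A,B)$ in $\HH_b\times\HH_b$, where $(A,B)$ is centred Gaussian with the covariance of $(A_1,B_1)$.

The map $(h,c)\mapsto\|h\|_c$ is continuous on $\HH_b\times[b,\infty)$, by dominated convergence and the inequality
\begin{equation}\label{eq:cont}
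\big|\,\|h'\|_{c'}-\|h\|_c\big|\le\|h'-h\|_b+\big|\,\|h\|_{c'}-\|h\|_c\big|.
\end{equation}
As $a>b$, the map $\Psi$ is thus continuous at every point $(f,g,1)$.\footnote{As a map from $\HH_b\times\HH_b\times(0,\infty)$ to $[0,\infty]$, $\Psi$ is Borel: it is the pointwise limit of the continuous maps obtained by integrating over $[0,k]$ only.} Since $\Xn\cp1$, \eqref{eq:key} and (CM) give
\[
T_{n,a}\cd\Psi(A,B,1)=\|A-B\|_a^2 .
\]

It remains to identify $Z=A-B$. The map $(f,g)\mapsto f-g$ is linear and bounded from $\HH_b\times\HH_b$ to $\HH_a$, so $Z$ is centred Gaussian in $\HH_a$ with the covariance of $A_1-B_1$. By \eqref{eq:AB},
\[
A_1(y)-B_1(y)=\xi(y)-e^{-y}\xi(0),\qquad\text{where}\quad\xi(y)=(X_1-y-1)\one\{X_1>y\}.
\]
Given $X_1>t$, the excess $X_1-t$ is again standard exponential. Hence, for $0\le s\le t$,
\[
\E[\xi(s)\xi(t)]=e^{-t}\,\E[(X-1+t-s)(X-1)]=e^{-t}.
\]
The covariance kernel of $A_1-B_1$ is therefore $e^{-\max(s,t)}-2e^{-(s+t)}+e^{-(s+t)}=K_0(s,t)$.
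\end{proof}

\begin{remark}
\begin{enumerate}
\item For $a\ge0$, Theorem~\ref{thm:null} is Theorem~2.1 of \citet{E22}. The larger range $a>-1$ is that of \citet{BH08}. The cumulants and eigenvalues computed in these papers depend only on $K_0$ and $a$, and we do not rederive them.
\item The tuning parameter may depend on the data. Identity \eqref{eq:key} holds for every sample and every real $a$, and $(f,g,m,c)\mapsto m^{-3}\|f-mg\|_{c/m}^2$ is continuous at each point $(f,g,1,a)$ with $a>b$. So the same proof gives $T_{n,\widehat a_n}\cd\|Z\|_a^2$ whenever $\widehat a_n\cp a>-1$, at any rate of convergence.
\end{enumerate}
\end{remark}

\section{Consistency and the limit law under fixed alternatives}\label{sec:alt}
We now adopt the assumptions of Section~3 of \citet{E22}: $a\ge0$, and $X$ is any positive random variable with $\E[X]=1$ and $\E[X^3]<\infty$. Put $S(y)=\PP(X>y)$ and
\begin{align*}
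z(y)&=\E[(X-y)_+]-S(y), & w_x(y)&=(x-y-1)\one\{x>y\}-(x-1)S(y),\\
\Delta_a&=\|z\|_a^2, & \gamma_a&=\int_0^\infty(ay-3)z^2(y)e^{-ay}\dd y.
\end{align*}
The centred sums of Section~\ref{sec:null} become
\[
A_n(y)=\frac1{\sqrt n}\sum_{j=1}^n\big((X_j-y)_+-X_jS(y)-z(y)\big),\qquad
B_n(y)=\frac1{\sqrt n}\sum_{j=1}^n\big(\one\{X_j>y\}-S(y)\big).
\]
In $W_n=A_n-\Xn B_n$ the two terms $\sqrt n\,\Xn S$ cancel as before, so that
\begin{equation}\label{eq:keyalt}
\frac{T_{n,a}}n=\Xn^{-3}\big\|z+n^{-1/2}W_n\big\|_{a/\Xn}^2 .
\end{equation}

\begin{theorem}\label{thm:alt}
As $n\to\infty$, we have $T_{n,a}/n\cp\Delta_a$ and
\[
\sqrt n\Big(\frac{T_{n,a}}n-\Delta_a\Big)\cd\mathrm N(0,\tau_a^2),\qquad
\tau_a^2=\V\big(2\langle z,w_X\rangle_a+\gamma_aX\big),
\]
where $\V$ denotes the variance.
\end{theorem}

\begin{proof}
It suffices to prove the second statement. We have $\|(X-\cdot)_+\|_0^2=X^3/3$, $\|\one\{X>\cdot\}\|_0^2=X$ and $\|S\|_0^2\le1$. Hence $z\in\HH_0$, and (CLT) applies to $(A_n,B_n,C_n)$ in $\HH_0\times\HH_0\times\R$, where $C_n=\sqrt n(\Xn-1)$. By (CM), $(W_n,C_n)\cd(W,C)$, a centred Gaussian pair with the covariance of $(A_1-B_1,C_1)=(w_{X_1}-z,X_1-1)$.

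Let $q(m)=m^{-3}\|z\|_{a/m}^2$, so that $q(1)=\Delta_a$. Since $z\in\HH_0$ and $ue^{-u}$ is bounded for $u\ge0$, we may differentiate under the integral sign, which gives $q'(1)=\gamma_a$. Thus $q(m)-q(1)=(m-1)r(m)$, where $r$ is continuous and $r(1)=\gamma_a$. Expanding the square in \eqref{eq:keyalt} yields
\[
\sqrt n\Big(\frac{T_{n,a}}n-\Delta_a\Big)=r(\Xn)C_n+2\Xn^{-3}\langle z,W_n\rangle_{a/\Xn}+n^{-1/2}\,\Xn^{-3}\|W_n\|_{a/\Xn}^2 .
\]
The last term is at most $n^{-1/2}\Xn^{-3}\|W_n\|_0^2$ and so tends to $0$ in probability. By \eqref{eq:cont} with $b=0$ and polarisation, the first two terms form a continuous function of $(W_n,C_n,\Xn)$. By (CM) their sum converges in distribution to $\gamma_aC+2\langle z,W\rangle_a$, which has the stated law.
\end{proof}

To deduce consistency, let $R(y)=\E[(X-y)_+]=\int_y^\infty S(t)\dd t$. This function is absolutely continuous, $R(0)=1$, and $z=R+R'$ almost everywhere. So $\Delta_a=0$ forces $R(y)=S(y)=e^{-y}$. For every other law satisfying the assumptions of this section, $\Delta_a>0$ and $T_{n,a}\cp\infty$.

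The first statement of Theorem~\ref{thm:alt} is Theorem~3.1 of \citet{E22}. His formula~(10) asserts the second statement with the variance $\sigma_a^2=\V(2\langle z,w_X\rangle_a)$. This omits the term $\gamma_aX$, which comes from the factor $\Xn^{-3}$ and the random weight in \eqref{eq:keyalt}. The next example shows that the two variances can differ.

\begin{example}\label{ex:gamma}
Let $X$ have the gamma density $4xe^{-2x}$ and let $a=0$. Then $S(y)=(1+2y)e^{-2y}$, $z(y)=-ye^{-2y}$, $\Delta_0=1/32$ and $\gamma_0=-3/32$. Integration gives
\[
2\langle z,w_X\rangle_0=\frac34-\frac X4-\frac D2,\qquad D=(2+3X)e^{-2X}.
\]
From $\V(X)=1/2$, $\E[D]=7/8$, $\E[XD]=17/32$ and $\E[D^2]=19/18$ we obtain
\[
\V\Big(\theta X+\frac D2\Big)=\frac{\theta^2}2-\frac{11\theta}{32}+\frac{167}{2304}.
\]
The choice $\theta=1/4$ gives $\sigma_0^2=328/18432\approx0.0178$, as listed in Table~3 of \citet{E22}. The true limiting variance corresponds to $\theta=1/4-\gamma_0=11/32$ and equals $\tau_0^2=247/18432\approx0.0134$.

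Consider a confidence interval for $\Delta_0$ of nominal level $0.9$ that is built from a consistent estimator of $\sigma_0^2$. With $\Phi$ the standard normal distribution function, its limiting coverage probability is
\[
2\Phi\Big(\Phi^{-1}(0.95)\sqrt{328/247}\Big)-1\approx0.942.
\]
The simulated coverages in Table~4 of \citet{E22} are $0.95$, $0.95$ and $0.94$ for $n=20$, $50$ and $100$. In this case the omitted term therefore accounts for the conservative behaviour that is raised there as an open question.
\end{example}

\section{Conclusions and outlook}\label{sec:conc}
Identity \eqref{eq:key} reduces the null limit of $T_{n,a}$ to one central limit theorem, the convergence $\Xn\cp1$ and the continuity of a norm. The single inequality \eqref{eq:cont} takes the place of both approximation steps of the earlier proof, and negative tuning parameters need no extra work.

The method applies because the estimating function in \eqref{eq:orth} is affine in the unknown mean and centred for each of its values. It would be useful to know which other tests based on characterisations admit such a function. Example~\ref{ex:gamma} also calls for a study of the finite-sample coverage of confidence intervals based on $\tau_a^2$, which we have not carried out.

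\appendix
\section{The central limit theorem in Hilbert spaces}
We recall the standard reduction of (CLT) to finite dimensions. The covariance operator of $V_1$ is positive and has the finite trace $\E\|V_1\|^2$. It therefore has an orthonormal basis of eigenvectors $e_k$ with summable eigenvalues $\lambda_k\ge0$. If $N_1,N_2,\ldots$ are iid.\ standard normal, then $G=\sum_k\sqrt{\lambda_k}N_ke_k$ is centred Gaussian with the covariance of $V_1$.

Put $U_n=n^{-1/2}\sum_{j=1}^nV_j$ and let $P_d$ be the orthogonal projection onto the span of $e_1,\ldots,e_d$. The multivariate central limit theorem gives $P_dU_n\cd P_dG$, and for every $n$
\[
\E\|U_n-P_dU_n\|^2=\E\|G-P_dG\|^2=\sum_{k>d}\lambda_k .
\]
Hence each bounded function $\varphi$ with Lipschitz constant $1$ satisfies
\[
\limsup_{n\to\infty}\big|\E[\varphi(U_n)]-\E[\varphi(G)]\big|\le2\Big(\sum_{k>d}\lambda_k\Big)^{1/2}.
\]
Letting $d\to\infty$ shows that $U_n\cd G$.

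\end{document}
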